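# Data and Simulation Requirements for Tight Input-Uncertainty Intervals in Black-Box Models with Many Weakly Interacting Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large simulation models have many input distributions, and each may be estimated from few observations. Bootstrap confidence intervals (CIs) for input uncertainty (IU) can then lose all coverage. We determine when a uniformly valid CI of asymptotically minimal width exists. The simulator is a black box with $m\to\infty$ independent, weakly interacting input models and nondegenerate IU. A run draws at most $T$ variates from each model. The analyst has $n$ observations of each model and $N\to\infty$ runs. For $n\ge 2T$, such a CI exists if and only if $NT/n\to\infty$, however large $m$ is relative to $n$. For $T\le n<2T$ and $N$ at most polynomial in $m$, it exists if and only if $(n-T)/\sqrt T\to\infty$ and $(n-T)(\log N)/T\to\infty$. The CI is built from permutations of the data and a polynomial extrapolation. The matching impossibility results cover every adaptive black-box procedure. For locally interacting, geometrically converging networks that satisfy two variance conditions, we also show that order $\log m$ observations per input suffice for a steady-state CI of width $O(m^{-1/2})$, and that this order is necessary.

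**Keywords:** input uncertainty • many input models • nonparametric • resampling • U-statistics

## 1. Introduction

A simulation model of a large network has a separate input distribution for almost every station. Estimating these distributions causes an error in the predicted performance, known as input uncertainty (IU). A confidence interval (CI) that accounts for IU should have correct coverage, be no wider than the data make necessary, and need few simulation runs.

Song et al. (2024) meet all three goals for a fixed simulator as the data size $n$ grows. They shrink the direct bootstrap of Barton and Schruben (1993) to remove the effect of simulation noise. They test the method on a Jackson network with 112 input parameters, and they expect its advantage over metamodels to increase with the number $m$ of input models.

Their theory does not cover that limit, in which two difficulties arise. First, the plug-in biases of the input models add up while their sampling errors average out. Percentile intervals can have vanishing coverage once $m/n\to\infty$. Second, one run may consume a sizable part of each sample. The variance of the point estimator then has terms of every order, and it is unclear whether that variance can be estimated at all.

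This paper settles when the three goals can be met for black-box simulators with many weakly interacting inputs and nondegenerate IU. Let a run use at most $T$ variates per input model, and let $N\to\infty$ be the number of runs. Call $r=n-T$ the *reserve*. Theorems 2 and 3 give the following answer.

| Observations per input | A valid and tight CI exists |
|---|---|
| $n\ge 2T$ | if and only if $NT/n\to\infty$ |
| $T<n<2T$, with $N$ at most polynomial in $m$ | if and only if $r/\sqrt T\to\infty$ and $(r/T)\log N\to\infty$ |
| $n\le T$ | never |

For given $T$, the data requirement therefore does not grow with $m$, and $n$ may even stay bounded. For long runs, the reserve may be a vanishing fraction of the data, at a simulation cost exponential in $T/r$. A reserve of order $\sqrt T$ is too small for any budget. Under a mild lower bound on $r/T$, we also find the order of the smallest possible widening when tightness is impossible.

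The closest earlier work concerns variance estimation for one-sample U-statistics. Wang and Lindsay (2014) compute an unbiased variance estimator from random partitions when the kernel uses at most half of the sample. Our algorithm for $n\ge2T$ is a multisample version of their scheme. Xu et al. (2024) prove ratio consistency of a related estimator when the kernel order grows more slowly than $\sqrt n$. Beyond half of the sample, the jackknife is conservative (Efron and Stein 1981), and Wang and Lindsay (2017) propose an approximately unbiased estimator. To our knowledge, the many-input coverage theorem, the uniformly consistent estimator beyond half of the sample, and the matching lower bounds are new.

Several other ideas are borrowed. The accumulation of bias is the incidental parameter problem of Neyman and Scott (1948). Normal approximation through second differences follows Chatterjee (2008). Chebyshev extrapolation and moment matching are familiar from the unseen species problem (Good and Toulmin 1956, Wu and Yang 2019). The scale $\sqrt T$ is the approximate degree of the OR function (Nisan and Szegedy 1994), and Lemma 4 adapts the dual polynomial of Špalek (2008).

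Other nonparametric IU methods use empirical likelihood (Lam and Qian 2017), subsampling (Lam and Qian 2022), or very few resamples (Lam 2022, He et al. 2026). Their IU guarantees keep the number of input models fixed. Shao et al. (2023) study the trade-off between coverage accuracy and computation for U-statistics of fixed order.

Section 2 formulates the problem and shows how direct resampling fails. Section 3 gives the algorithm, and Section 4 gives the main results. Section 5 treats steady-state means, and Section 6 concludes. All proofs are in the appendix.

## 2. Formulation

There are $m$ independent input models $F_1,\dots,F_m$. One run returns
$$Y=f(\xi_1,\dots,\xi_m),\qquad \xi_i=(X_{i1},\dots,X_{iT},\omega_i).$$
The $X_{ij}$ are independent with law $F_i$. The $\omega_i$ are independent uniform seeds that supply any randomness of known law. We call $\xi_i$ the $i$th *stream*. The simulator may leave variates unused, so $T$ is only a cap. Write $\psi=\mathrm EY$ and $\sigma^2=\mathrm{Var}\,Y$, both under the true inputs.

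The data are $n$ independent observations from each $F_i$. The symbols $\mathrm E_*$ and $\mathrm{Var}_*$ condition on the data. A *procedure* sees the data, evaluates $f$ at most $N$ times, and returns an interval. It may choose all arguments of $f$ adaptively and at random, including the seeds and values outside the data. It has no other access to $f$. Let $z$ be the $1-\alpha/2$ standard normal quantile.

### 2.1. The Target Width

Suppose $n\ge T$, and fill each stream by sampling its data *without* replacement. Unconditionally, such a run has exactly the law of $Y$. Hence $U=\mathrm E_*Y$ is unbiased for $\psi$. It is the generalized U-statistic of the simulator, and we set $V^2=\mathrm{Var}\,U$.

The influence functions and their total variance are
$$\varphi_i(x)=\sum_{j=1}^T\big(\mathrm E[Y\mid X_{ij}=x]-\psi\big),\qquad \sigma_I^2=\sum_{i=1}^m\mathrm{Var}\,\varphi_i(X_{i1}).$$
The Hoeffding decomposition (see Lemma 1) gives
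$$\frac{\sigma_I^2}{n}\le V^2\le \frac Tn\sigma^2,\qquad V^2\le\frac{\sigma_I^2}{n}+\frac{T^2}{n^2}\sigma^2,\qquad \sigma_I^2\le T\sigma^2. \tag{1}$$
Our target half-width is $zV$. For a fixed simulator with $\sigma_I>0$, it is asymptotic to the target $z\sigma_I/\sqrt n$ of Song et al. (2024). Theorem 2 shows that it cannot be uniformly improved.

### 2.2. Failure of Direct Bootstrap Resampling

Let $\psi(\hat F_0)$ be the mean output when variates are drawn with replacement from the data. Let $\psi(\hat F_b)$ be its analog for a bootstrap resample. Shrinkage aims to recover the intervals that exact evaluation of these quantities would give. With many inputs, those intervals themselves fail.

**Proposition 1 (Loss of Coverage).** *Let $Y=m^{-1}\sum_iX_{i1}X_{i2}$ with Bernoulli$(1/2)$ inputs, and suppose there is no simulation error. If $m/n\to\infty$, the coverages of $\psi(\hat F_0)\pm z\sigma_I/\sqrt n$ and of the percentile CI tend to zero. If $m/n^3\to\infty$, so does the coverage of the basic bootstrap CI.*

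## 3. Permutation Resampling for Many Input Models

### 3.1. Reversing the Analysis of Variance

Let $R=\lfloor n/T\rfloor$. In one *round*, permute each sample independently, cut it into $R$ disjoint strings of length $T$, and make $R$ runs with fresh seeds. Unconditionally, these runs are independent copies of $Y$. Their mean $\bar Y$ has variance $\sigma^2/R$, and $\mathrm E_*\bar Y=U$. Therefore
$$V^2=\frac{\sigma^2}{R}-\mathrm E\,\mathrm{Var}_*\bar Y. \tag{2}$$
The bootstrap analysis of variance subtracts a within-group term from a between-group term. In (2) the signs are reversed.

**Algorithm 1 (Permutation CI, for $n>T$)**

1. If $R\ge2$, make $B=\lfloor N/R\rfloor$ independent rounds with means $\bar Y_1,\dots,\bar Y_B$. Let $\hat\sigma^2$ be the average of the within-round sample variances.
2. If $R=1$, obtain $\bar Y_1,\dots,\bar Y_B$ and $\hat\sigma^2$ from Algorithm 2.
3. Let $\hat\psi$ and $S^2$ be the sample mean and sample variance of the $\bar Y_b$.
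4. Return $\hat\psi\pm z\hat V$, where $\hat V^2=\max\{0,\hat\sigma^2/R-S^2\}$.

### 3.2. Extrapolating from the Reserve

If $n<2T$, any two runs drawn without replacement share observations. We then feed the reserve into a run in small portions, record how quickly the output changes, and extrapolate to complete replacement.

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. Define
$$k=\min\Big\{r,\Big\lceil\tfrac1{50}\log\min(N,m)\Big\rceil\Big\},\qquad d=\lfloor r/k\rfloor,\qquad \rho=1-d/T,$$
$$\varepsilon=\frac1{\mathcal T_k(1/\rho)},\qquad q(y)=\varepsilon\,\mathcal T_k(y/\rho)=\sum_{j=0}^ka_jy^j .$$

**Algorithm 2 (Reserve Extrapolation, for $T<n<2T$)**

1. For $b=1,\dots,B=\lfloor N/(k+1)\rfloor$, make the following round independently.
   - Permute each sample. Run the simulator on the first $T$ observations of each to get $\bar Y_b=Y_{b0}$.
   - For $j=1,\dots,k$, choose $d$ of the $T$ positions uniformly and independently in each stream. Overwrite them with observations not yet used in this round. Redraw the seeds and run the simulator to get $Y_{bj}$.
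2. Return the $\bar Y_b$ and
$$\hat\sigma^2=\frac1{1-\varepsilon}\sum_{j=1}^k\frac{a_j}{2B}\sum_{b=1}^B(Y_{b0}-Y_{bj})^2 .$$

## 4. Theory for Coverage and Minimal Width

All limits are taken as $m\to\infty$. The numbers $T,n,N$, the simulator, and the input models may all depend on $m$. Fix $K>0$ and $\theta\in(0,1)$. Positive constants $c,C$ depend only on $K$ and $\theta$.

Let $g$ be a function of $m$ independent coordinates. A superscript on $g$ lists the coordinates that have been replaced by those of one independent copy. Put
$$D_jg=g-g^{(j)},\qquad D_iD_jg=g-g^{(i)}-g^{(j)}+g^{(ij)}\quad(i\ne j),\qquad D_jD_jg=D_jg,$$
$$\Gamma(g)=\max_j\Big\|\sum_{i=1}^m|D_iD_jg|\Big\|_4 .$$
For $Y$, the coordinates are the streams. Thus $\Gamma(Y)$ bounds the effect of one stream together with all its pairwise interactions.

**Assumption 1 (Weak Interaction).** *We have $0<\sigma<\infty$ and $\Gamma(Y)\le K\sigma m^{-2/5}$.*

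Suppose $Y$ averages $m$ terms in $[0,1]$, each term depends on at most $\Delta$ streams, and each stream affects at most $\Delta$ terms. Then
$$\Gamma(Y)\le2\Delta^2/m. \tag{3}$$
When $\sigma$ has order $m^{-1/2}$, the assumption lets $\Delta$ grow as a small power of $m$. It also allows dense interactions, such as a smooth function of a network-wide average. It requires no smoothness in the input values.

**Assumption 2 (Nondegenerate IU).** *We have $\sigma_I^2\ge\theta T\sigma^2$.*

This is a scale-free form of the usual condition $\sigma_I>0$. By (1), the largest possible value of $\sigma_I^2$ is $T\sigma^2$.

**Assumption 3 (Budget Range).** *We have $N\to\infty$. Whenever $n<2T$, we have $\min\{r,\log N\}\le K\log m$.*

The second part holds if $N\le m^K$. It is used only for the upper bounds.

Let $\mathcal C_m$ be the class of all simulators and input models that satisfy Assumptions 1 and 2. A procedure with interval $I$ is *valid* if
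$$\liminf_m\ \inf_{\mathcal C_m}P(\psi\in I)\ge1-\alpha .$$
It has *width factor* $\lambda=\lambda_m<\infty$ if
$$\inf_{\mathcal C_m}P\big(\mathrm{length}(I)\le2z\lambda V\big)\to1.$$
It is *tight* if it has a width factor that tends to one. The governing quantity is
$$\Lambda=\begin{cases}\infty,& n\ge2T,\\[2pt] \dfrac rT\min\{r,\log N\},& T\le n<2T.\end{cases}$$

The next two propositions hold along every sequence of members of $\mathcal C_m$.

**Proposition 2 (Central Limit Theorem).** *Suppose Assumptions 1 and 2 hold, $n>T$, and $B\to\infty$. Then $(\hat\psi-\psi)/V$ converges in distribution to the standard normal law, and $S^2=\sigma^2/R-V^2+o_p(V^2)$.*

**Proposition 3 (Estimating the Simulation Variance).** *Suppose Assumptions 1 and 3 hold. If $n\ge2T$ and $B\to\infty$, then $\hat\sigma^2/\sigma^2\to1$ in probability. If $T<n<2T$ and*
$$T/r\le\min(N,m)^{1/50}, \tag{4}$$
*then $1-o_p(1)\le\hat\sigma^2/\sigma^2\le1+C/\Lambda+o_p(1)$.*

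**Theorem 1 (Coverage and Width of the Permutation CI).** *Suppose Assumption 3 holds, $n>T$, $NT/n\to\infty$, and (4) holds whenever $n<2T$. Then Algorithm 1 is valid over $\mathcal C_m$ and has a width factor with*
$$\lambda^2=1+C/\Lambda+o(1).$$
*If $\Lambda\to\infty$, its coverage tends to $1-\alpha$ uniformly over $\mathcal C_m$.*

**Theorem 2 (Limits of Every Procedure).** *Let $N\to\infty$, and consider a procedure that is valid over $\mathcal C_m$. If $n>T$, each of its width factors satisfies the following.*

*(i) $\lambda^2\ge(1-o(1))\big(1+(1-\theta)\,n/(TN)\big)$.*

*(ii) If $\Lambda$ is bounded, then $\liminf\lambda>1$.*

*(iii) $\lambda^2\ge c\,(1+1/\Lambda)$ for all large $m$.*

*If $n\le T$, there is no finite sequence $\lambda$ for which $\inf_{\mathcal C_m}P(\mathrm{length}(I)\le\lambda\sigma)\to1$.*

Under the conditions of Theorem 1, the best width factor thus has order $\sqrt{1+1/\Lambda}$, and Algorithm 1 attains it. Together, the two theorems give our main result.

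**Theorem 3 (Existence of Valid and Tight CIs).** *Suppose Assumption 3 holds and $n\ge T$. A procedure that is valid and tight over $\mathcal C_m$ exists if and only if*
$$NT/n\to\infty\qquad\text{and}\qquad\Lambda\to\infty .$$
*When these conditions hold, Algorithm 1 is such a procedure.*

For fixed $T$, the threshold is exactly $n=2T$. For growing $T$, that barrier disappears. If each run consumes 99% of every sample, for example, a tight CI is still available with $N$ growing arbitrarily slowly.

## 5. Steady-State Means

A steady-state mean involves infinitely many variates. A finite run must be long enough to make its initialization bias smaller than $V$, and $V$ decreases with $m$.

Fix $C_0>1$ and $t>0$. Place $m$ stations on a graph whose balls of radius $u\ge1$ have at most $C_0u^{C_0}$ vertices. The network starts in a fixed state. In each period, a station updates its state using its own and its neighbors' states, one variate of its input model, and its seed. Let $Z_j$ be the average over stations of a $[0,1]$-valued function of the station's state in period $j$.

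Take $T=2\lceil2t\log m\rceil$, and let $Y$ be the average of $Z_j$ over $T/2<j\le T$. Call the network *regular*, with steady-state mean $\psi_\infty$, if
$$|\mathrm EZ_j-\psi_\infty|\le C_0e^{-j/t}\ \text{ for all } j,\qquad \sigma_I^2\ge\frac1{C_0m},\qquad \sigma^2\le\frac{C_0}{mT}.$$

**Theorem 4 (Logarithmic Data Requirement).**

*(i) For regular networks, suppose $2T\le n\le m$ and $NT/n\to\infty$. Then Algorithm 1 covers $\psi_\infty$ with probability tending to $1-\alpha$. Its half-width is $(1+o_p(1))zV=O_p((mn)^{-1/2})$.*

*(ii) Let $\alpha<1/2$ and $n\le(\log m)/7$. For suitable $C_0$ and $t$, there is a family of regular networks over which no CI has both uniform asymptotic coverage at least $1-\alpha$ for $\psi_\infty$ and length uniformly $O_p(m^{-1/2})$. This holds even if the simulator is known and computation is unlimited.*

The family in (ii) consists of independent single-server loss stations.

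## 6. Conclusion

For black-box simulators with many weakly interacting inputs and nondegenerate IU, the data needed for a tight CI are determined by what one run consumes. Twice that amount suffices with a small budget. Slightly more than that amount suffices for long runs, with a budget that grows exponentially in $T/r$.

The results are asymptotic, and we have neither tuned the constants in Algorithm 2 nor tested it numerically. The simulators used to prove Theorem 2 are rough functions of their inputs, so known smoothness may weaken those limits. We also leave open whether budgets superpolynomial in $m$ help when $n<2T$ and $r$ is much larger than $\log m$.

## Appendix. Proofs

### A.1. Proof of Proposition 1

Here $\psi=1/4$ and $\sigma_I^2=1/(4m)$. Both $\psi(\hat F_0)$ and $\psi(\hat F_b)$ average $m$ independent squared sample proportions. Their variances are $O(1/(mn))$, and
$$\mathrm E\psi(\hat F_0)-\psi=\frac1{4n},\qquad \mathrm E\psi(\hat F_b)-\psi=\frac1{2n}-\frac1{4n^2}.$$
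By Markov's inequality, each fixed conditional quantile of $\psi(\hat F_b)$ is within $O_p((mn)^{-1/2})$ of $\mathrm E\psi(\hat F_b)$. Up to errors of that order, both endpoints exceed $\psi$ by at least $1/(4n)$ for the normal and percentile CIs. For the basic CI they exceed it by $1/(4n^2)$. These shifts dominate the errors under the stated conditions. ∎

### A.2. Two Variance Bounds

**Lemma 1.** *Let $g$ be a square-integrable function of seeds and of $T'\le n$ variates per input, evaluated on draws without replacement from the data. Suppose the Hoeffding expansion of $\mathrm E[g\mid\text{variates}]$ has no terms of order below $\ell$. Then $\|\mathrm E_*g\|_2\le(T'/n)^{\ell/2}\|g\|_2$.*

*Proof.* Average $g$ over the seeds and symmetrize it within each input. This preserves $\mathrm E_*g$ and does not increase the norm. Consider the component that involves $\ell_i$ variates of input $i$. Passing to the U-statistic multiplies its variance by
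$$\prod_i\binom{T'}{\ell_i}\Big/\binom n{\ell_i}\le(T'/n)^{\sum_i\ell_i},$$
and different components stay orthogonal (Hoeffding 1948, Lee 1990). ∎

The first-order part of $U$ is the sum of the sample means of the $\varphi_i$. It has variance $\sigma_I^2/n$, so (1) follows.

**Lemma 2.** *Let $g$ be a function of $m$ independent coordinates $(u_i,v_i)$, with $v_i$ independent of $u_i$. Let $\mathcal G_i$ be generated by $u=(u_1,\dots,u_m)$ and $v_1,\dots,v_i$. Put $e_i=\mathrm E[g\mid\mathcal G_i]-\mathrm E[g\mid\mathcal G_{i-1}]$. Then*
$$\|e_i\|_4\le2\Gamma(g),\qquad \mathrm{Var}\big(\mathrm{Var}(g\mid u)\big)\le\mathrm{Var}\Big(\sum_ie_i^2\Big)\le512\,m^{3/2}\Gamma(g)^4 .$$

*Proof.* Since $g^{(i)}$ does not involve $v_i$, we may replace $g$ by $D_ig$ in the definition of $e_i$. This gives the first bound, and hence $\|\max_i|e_i|\|_4\le2m^{1/4}\Gamma(g)$.

Fix $j$. Let $\mathcal H_i$ be $\mathcal G_i$ enlarged by the copy of $u_j$ and, if $i\ge j$, by the copy of $v_j$. Then $D_je_i$ is the $i$th martingale difference of $D_jg$ for this filtration. The same replacement gives
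$$D_je_i=\mathrm E[D_iD_jg\mid\mathcal H_i]-\mathrm E[D_iD_jg\mid\mathcal H_{i-1}].$$
For nonnegative $w_i$, the dual of Doob's maximal inequality states that $\|\sum_i\mathrm E[w_i\mid\mathcal H_i]\|_4\le4\|\sum_iw_i\|_4$. Applying it to both terms gives $\|\sum_i|D_je_i|\|_4\le8\Gamma(g)$.

Now $D_j\sum_ie_i^2=\sum_i(e_i+e_i^{(j)})D_je_i$. By Hölder's inequality, its $L^2$ norm is at most $32m^{1/4}\Gamma(g)^2$. The Efron–Stein inequality $\mathrm{Var}\,G\le\frac12\sum_j\mathrm E(D_jG)^2$ gives the last bound. The middle one holds because $\mathrm{Var}(g\mid u)=\mathrm E[\sum_ie_i^2\mid u]$. ∎

We record two consequences under Assumption 1. First, take $g=Y$ with $u$ trivial. The inequality $\mathrm E(\sum e_i)^4\le C\,\mathrm E(\sum e_i^2)^2$ of Burkholder (1973) gives
$$\mathrm E(Y-\psi)^4\le C\sigma^4. \tag{5}$$

Second, let $u_i$ be the $i$th sample, and let $v_i$ be all the randomness that one round uses for input $i$. As a function of these coordinates, each run has the same value of $\Gamma$ as $Y$. Also, $\Gamma$ obeys the triangle inequality. So if $g$ is a mean of runs or a difference of two runs from one round, then
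$$\mathrm{Var}(\mathrm{Var}_*g)\le C\sigma^4m^{-1/10}. \tag{6}$$

### A.3. Proof of Proposition 2

By (1) and Assumption 2,
$$V^2\ge\theta\sigma^2T/n\ge\theta\sigma^2/(2R). \tag{7}$$
Thus $\mathrm E(\hat\psi-U)^2\le\sigma^2/(RB)=o(V^2)$. The variable $\bar Y$ averages $R$ independent copies of $Y$, so (5) gives $\mathrm E(\bar Y-\psi)^4\le C\sigma^4/R^2$. It follows that
$$\mathrm E(S^2-\mathrm{Var}_*\bar Y)^2\le C\sigma^4/(R^2B)=o(V^4).$$
By (2), it remains to prove two claims: $(U-\psi)/V$ is asymptotically standard normal, and $\mathrm{Var}_*\bar Y$ is within $o(\sigma^2/R)$ of its mean in $L^1$. Passing to subsequences, we may assume that $R$ is bounded or tends to infinity.

*Case 1: $R$ is bounded.* The second claim follows from (6). For the first, view $U$ as a function of the $m$ samples. Jensen's inequality gives $\Gamma(U)\le\Gamma(Y)$. Apply Lemma 2 to $U$ with $u$ trivial. By (7), its martingale differences satisfy
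$$\mathrm E\max_ie_i^4/V^4\le Cm^{-3/5},\qquad \sum_ie_i^2/V^2\to1\ \text{ in }L^2 .$$
A martingale array is asymptotically standard normal if its largest increment tends to zero in $L^2$ and its sum of squares tends to one in probability (McLeish 1974). This proves the first claim.

*Case 2: $R\to\infty$.* Put $\gamma=T/n\le1/R$, and define
$$A_i=\mathrm E[Y\mid\xi_i]-\psi,\qquad A=\sum_iA_i,\qquad Q=Y-\psi-A .$$
Bars denote means over one round. We have $\|A_i\|_4\le\Gamma(Y)$, so
$$\sum_i\mathrm E\bar A_i^4\le Cm\,\Gamma(Y)^4/R^2=o(\sigma^4/R^2). \tag{8}$$
Lemma 1 gives $\|\mathrm E_*Q\|_2\le\gamma\sigma=o(V)$. The variables $\mathrm E_*\bar A_i$ are independent, and (7) and (8) give Lyapunov's condition for their sum. This proves the first claim.

For the second, put $H=2A+Q$. A prime marks evaluation on a second run of the same round. Then
$$\mathrm{Var}_*\bar Y=\sum_i\mathrm{Var}_*\bar A_i+\frac1R\mathrm E_*[HQ]+\Big(1-\frac1R\Big)\mathrm E_*[HQ']-\mathrm E_*H\;\mathrm E_*Q .$$
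We treat the four terms in turn.

- The first is a sum of independent variables. By (8), its standard deviation is $o(\sigma^2/R)$.
- We have $\mathrm EA^4\le3\sigma^4+m\Gamma(Y)^4$. Together with (5), this gives $\|HQ\|_2\le C\sigma^2$. By Lemma 1, the second term has standard deviation at most $C\gamma^{1/2}\sigma^2/R$.
- The factors of $HQ'$ use disjoint variates, and their expansions have no terms of order below one and two, respectively. Lemma 1 with $T'=2T$ and $\ell=3$ bounds the third term by $C\gamma^{3/2}\sigma^2$ in $L^2$.
- By Lemma 1 and Cauchy–Schwarz, the fourth term is at most $C\gamma^{3/2}\sigma^2$ in $L^1$.

So $\mathrm{Var}_*\bar Y$ is within $o(\sigma^2/R)$ of a constant in $L^1$, and hence of its mean. ∎

### A.4. Proofs of Proposition 3 and Theorem 1

Two runs $Y,Y'$ of one round both have conditional mean $U$. Hence $\mathrm E_*(Y-Y')^2=\mathrm{Var}_*(Y-Y')$. By (5) and (6), the average of $(Y-Y')^2/2$ over $B$ rounds differs from its expectation by at most
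$$C\sigma^2(B^{-1/2}+m^{-1/20}) \tag{9}$$
in $L^2$. If $R\ge2$, then $\hat\sigma^2$ is a mean of such averages, each with expectation $\sigma^2$. This proves the first part of Proposition 3.

Let $R=1$. Expand $Y$ in its Hoeffding decomposition over all variates and seeds. Let $w_J$ be the variance of the component indexed by a nonempty set $J$, so that $\sum_Jw_J=\sigma^2$. Let $y_J$ be the probability that one step of Algorithm 2 leaves every member of $J$ unchanged. Then $0\le y_J\le\rho$.

Unconditionally, every replacement is a fresh independent variate. Therefore
$$\mathrm{Cov}(Y_{b0},Y_{bj})=\sum_Jw_Jy_J^{\,j}.$$
Since $q(1)=1$ and $|q|\le\varepsilon$ on $[0,\rho]$,
$$\mathrm E\hat\sigma^2=\sum_Jw_J\frac{1-q(y_J)}{1-\varepsilon}\in\Big[\sigma^2,\ \sigma^2\Big(1+\frac{2\varepsilon}{1-\varepsilon}\Big)\Big].$$
We have $\mathcal T_k(1+x)\ge1+k^2x$ for $x\ge0$, and $d\ge r/(2k)$. Assumption 3 gives $k\ge c\min\{r,\log N\}$. Hence
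$$\frac{\varepsilon}{1-\varepsilon}\le\frac{2T}{kr}\le\frac C\Lambda .$$

It remains to bound the fluctuation. By the Chebyshev recurrence, the absolute values of the coefficients of $\mathcal T_k$ sum to at most $3^k$. Also, $\mathcal T_k(x)\ge x^k$ for $x\ge1$. Thus $\sum_j|a_j|\le3^k\le3\min(N,m)^{0.022}$. Now (9) and (4) give
$$\frac{\|\hat\sigma^2-\mathrm E\hat\sigma^2\|_2}{\sigma^2}\le C\Big(1+\frac{2T}r\Big)\min(N,m)^{-1/40}\to0 .$$
This proves Proposition 3.

Under the conditions of Theorem 1, we have $B\to\infty$. Propositions 2 and 3, together with (7), give
$$1-o_p(1)\le\hat V^2/V^2\le1+C/\Lambda+o_p(1).$$
This bound and the normal limit hold along every sequence of members of $\mathcal C_m$. They therefore hold uniformly, which proves Theorem 1. ∎

### A.5. Proofs of Theorems 2 and 3

We construct two random simulators that look alike on the data but have different values of $V$.

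A *spectrum* is a nonnegative vector $W=(W_0,\dots,W_T)$. Given $\tau>0$, call it *admissible* if $W_1>\theta(\tau^2+\sum_{\ell\ge1}W_\ell)$. For $n\ge T$, define
$$p_j(x)=\prod_{u=0}^{j-1}\Big(1-\frac x{T-u}\Big),\qquad V_W^2=\sum_{\ell=1}^TW_\ell\binom T\ell\Big/\binom n\ell .$$
Note that $p_j(\ell)=\binom{T-j}\ell/\binom T\ell$ for $\ell=0,\dots,T$.

**Lemma 3.** *Let $n\ge T$ and $N\to\infty$. For each $m$, let $W$ and $W'$ be admissible for the same $\tau$, and suppose*
$$\Big|\sum_{\ell=0}^T(W_\ell-W'_\ell)\,p_j(\ell)\Big|\le\frac{\tau^2}{N^3}\qquad\text{for }0\le j\le\min(r,T). \tag{10}$$
*Then every width factor of a valid procedure satisfies*
$$\lambda^2\ge(1-o(1))\,\frac{V_{W'}^2+\tau^2/N}{V_W^2}.$$

*Proof.* Put $v=V_{W'}^2+\tau^2/N$. Add $mv$ to both $W_0$ and $W_0'$. This changes neither the hypotheses nor the conclusion.

*Step 1: A random instance.* Let $F_i$ be uniform on $M$ labeled points drawn independently and uniformly from $[0,1]$. Attach an independent standard normal variable $G_i(J)$ to every set $J$ of at most $T$ labels. Attach another, $G_i(J,e)$, to every pair of a $T$-set $J$ and an integer $e\le M$.

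Suppose each stream $i$ consists of $T$ distinct support points of $F_i$, with label set $J_i$. The simulator then returns
$$Y=\frac1{\sqrt m}\sum_{i=1}^m\Bigg[\sum_{J\subseteq J_i}\sqrt{\frac{W_{|J|}}{\binom T{|J|}}}\;G_i(J)+\tau\,G_i\big(J_i,\lceil M\omega_i\rceil\big)\Bigg].$$
On every other argument it returns zero. Let $\mu$ be the contribution of the empty sets, which is normal with variance $W_0$.

Let $M\to\infty$ with everything else fixed. The characteristics of the realized instance converge in probability:
$$\psi-\mu\to0,\qquad \sigma^2\to\sigma_W^2:=\tau^2+\sum_{\ell\ge1}W_\ell,\qquad \sigma_I^2\to TW_1,$$
$$V^2\to V_W^2,\qquad \Gamma(Y)\to3^{1/4}\sqrt{2\sigma_W^2/m}.$$
To see this, note that each quantity is determined by moments of $Y-\mu$ over a bounded number of coupled runs. Accidental ties have probability $O(1/M)$ and can be ignored. Each moment is then an average, over tuples of labels and seed cells, of a polynomial in the Gaussian variables with nonempty index. Two terms are independent unless their tuples share a label, so the average has variance $O(1/M)$. Computing the means gives the stated limits. For $\Gamma$, the mixed differences vanish in the absence of ties, because $Y$ is then additive over the streams.

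For large $m$, the limits satisfy Assumptions 1 and 2 strictly. Choose $M$ so large that, under either spectrum, the following hold with probability at least $1-1/m$:

- the instance lies in $\mathcal C_m$;
- the observations are distinct;
- $V$ is at most $1+1/m$ times its limit;
- $|\psi-\mu|\le\sqrt v/m$.

*Step 2: What the procedure sees.* Consider a substitute simulator that returns zero whenever a stream contains a value absent from its own sample. Its answers are independent of the locations of the unobserved support points. So a procedure that uses it almost surely never queries such a point, and the substitute gives the same answers as the real simulator.

We may therefore assume that all runs use $T$-subsets of the data. Condition on distinct data and on the procedure's own randomness. The outputs then form a centered Gaussian process on a finite set of queries.

*Step 3: The spectra cannot be distinguished.* Take any list of at most $N$ queries. Let $\Sigma$ and $\Sigma'$ be its covariance matrices under $W$ and $W'$. Two $T$-subsets of a sample share $T-j$ elements for some $j\le\min(r,T)$. The corresponding inner sums in Step 1 have covariance $\sum_\ell W_\ell p_j(\ell)$.

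For a weight vector $x$, form $x^{[i]}$ by adding the weights of queries that have the same pair $(J_i,\lceil M\omega_i\rceil)$. Using (10) for the second inequality,
$$x^\top\Sigma x\ge\frac{\tau^2}m\sum_i\|x^{[i]}\|_2^2,\qquad |x^\top(\Sigma-\Sigma')x|\le\frac{\tau^2}{mN^3}\sum_i\|x^{[i]}\|_1^2 .$$
Hence $(1-N^{-2})\Sigma\preceq\Sigma'\preceq(1+N^{-2})\Sigma$.

In particular, the two laws impose the same linear relations on the answers. We may thus omit queries whose answers are already determined. Even for adaptive queries, the density of the answer vector $y$ is the Gaussian density for the realized list. For $N\ge2$, the log likelihood ratio of $W$ to $W'$ is therefore at most
$$\frac1{2N}+\frac{y^\top\Sigma^{-1}y}{N^2}.$$
Under $W$, the quadratic form is a sum of at most $N$ squared standardized innovations, so its mean is at most $N$. The Kullback–Leibler divergence is at most $2/N$. By Pinsker's inequality, the total variation distance tends to zero.

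*Step 4: The uncertainty that remains under $W'$.* Given the answers, $\mu$ is normal. Its variance is $\min_x\mathrm{Var}(\mu-x^\top y)$, computed as if the realized list were fixed. Let $x_0$ be the sum of the entries of $x$.

Fix an input and a level $\ell\ge1$. In $x^\top y$, the coefficients of the $G_i(J)$ with $|J|=\ell$ sum to $x_0\big(W'_\ell\binom T\ell/m\big)^{1/2}$. At most $\binom n\ell$ of them are nonzero. The coefficients of the $G_i(J,e)$ sum to $x_0\tau/\sqrt m$, and at most $N$ of them are nonzero. Cauchy–Schwarz gives
$$\mathrm{Var}(\mu-x^\top y)\ge(1-x_0)^2W_0'+x_0^2v\ge\frac v{1+1/m}.$$

*Step 5: Conclusion.* Under $W$, the interval has length at most $2z\lambda(1+1/m)V_W$ with probability tending to one. By Step 3, the same is true under $W'$. By Steps 1 and 4, its coverage under $W'$ is then at most
$$2\Phi\big((1+o(1))\,z\lambda V_W/\sqrt v\big)-1+o(1),$$
where $\Phi$ is the standard normal distribution function. Validity forces $\lambda V_W/\sqrt v\ge1-o(1)$. ∎

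We apply Lemma 3 to the positive and negative parts of a signed vector. Let $T\le n<2T$ and $0<\tau\le1$. Suppose $\nu=(\nu_0,\dots,\nu_T)$ satisfies
$$\nu_0=1,\qquad\Big|\sum_\ell\nu_\ell\,p_j(\ell)\Big|\le\tau^2/N^3\quad\text{for }0\le j\le r. \tag{11}$$
Put $\beta=\tau^2+\nu_1^++\sum_{\ell\ge2}|\nu_\ell|$. Let $W$ and $W'$ be $\nu^+$ and $\nu^-$, each with $\beta/(1-\theta)$ added at level one. Both are admissible, and $V_W^2\le2\beta/(1-\theta)$.

Let $j$ be the number of elements of one uniformly random $T$-subset of a sample that are missing from an independent one. Then $j\le r$, and the mean of $p_j(\ell)$ is $\binom T\ell/\binom n\ell$. Averaging (11) over $j$ gives $V_{W'}^2-V_W^2\ge1-N^{-3}$. Lemma 3 now yields
$$\lambda^2\ge(1-o(1))\Big(1+\frac{1-\theta}{2\beta}\Big). \tag{12}$$

Write $\delta=r/T$ and $\kappa=\min\{r,\log N\}$, so that $\Lambda=\delta\kappa$.

**Lemma 4.** *Let $\delta\le1/2$. Let $h\ge2$ and $s,L\ge1$ be integers with*
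$$Lhs^2\le T,\qquad 2hs\delta\le e^{-3},\qquad Ls\ge\kappa .$$
*Then some $\nu$ satisfies (11) with $\tau^2=1/h$ and $\beta\le1+9^L$. If $L=1$, it also satisfies $\beta\le8/h$.*

*Proof.* Let $\eta$ be the weights of the divided difference on the nodes $0,1,h,4h,\dots,s^2h$, scaled so that $\eta_0=1$. The product formula for these weights gives
$$\eta_1=-\prod_{a=1}^s\frac{ha^2}{ha^2-1}<0,\qquad |\eta_{ha^2}|=\frac{2\,(s!)^2}{(ha^2-1)(s-a)!\,(s+a)!}\le\frac4{ha^2}.$$
Thus $\sum_{\ell\ge2}|\eta_\ell|\le7/h$. The weights sum to zero, so $\|\eta\|_1\le2+14/h\le9$.

By the Hermite–Genocchi formula, there is a random variable $\zeta\in[0,hs^2]$ such that every polynomial $p$ satisfies
$$\sum_\ell\eta_\ell\,p(\ell)=(-1)^{s+1}\frac{h^ss!}{s+1}\,\mathrm E\,p^{(s+1)}(\zeta). \tag{13}$$
Let $\nu$ be the $L$-fold convolution of $\eta$. It is supported in $[0,T]$, has $\nu_0=1$, and obeys the stated bounds on $\beta$.

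For $j\le r\le T/2$, each linear factor of $p_j$ has absolute value at most one on $[0,T]$ and slope at most $2/T$ in absolute value. So the $u$th derivative of $p_j$ is bounded there by $(2\delta)^u$. Applying (13) $L$ times gives
$$\Big|\sum_\ell\nu_\ell\,p_j(\ell)\Big|\le(hs)^{sL}(2\delta)^{(s+1)L}\le\frac{e^{-3sL}}h .$$
If $Ls\ge\log N$, this proves (11). Otherwise $Ls\ge r$. The derivative of order $(s+1)L$ then vanishes, and the sum is zero. ∎

*Proof of Theorem 2(i).* Apply Lemma 3 with $\tau=1$ and $W=W'$, where $W_1=1/(1-\theta)$ and all other entries are zero. Then $V_W^2=T/((1-\theta)n)$, which gives the bound.

*Proof of (ii).* Suppose $\Lambda\le\Lambda_0$. By (12), it suffices to satisfy (11) with bounded $\beta$. Passing to subsequences, we may assume that $\delta$ is bounded away from zero or tends to zero.

In the first case $\kappa$ is bounded. Since $N\to\infty$, both $r$ and $T$ are bounded. Take $\tau=1$ and $\nu_\ell=(-1)^\ell\binom T\ell$. This vector annihilates every polynomial of degree below $T$, and $r<T$. So (11) holds with $\beta\le1+2^T$.

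In the second case $T\to\infty$. Use Lemma 4 with $h=2$, $L=\lceil100\Lambda_0\rceil$, and $s=\lceil\kappa/L\rceil$. Since $\kappa^2\le\Lambda T$, we have for large $m$
$$2hs\delta\le0.04+4\delta\le e^{-3},\qquad Lhs^2\le4\kappa^2/L+4L\le T .$$

*Proof of (iii).* If $\Lambda>e^{-3}/8$, the claim follows from (i). Otherwise use Lemma 4 with $L=1$, $s=\lceil\kappa\rceil$, and $h=\lfloor e^{-3}/(4\Lambda)\rfloor\ge2$. For large $m$ we have $\kappa\ge1$, so $s\le\min(r,2\kappa)$ and $\delta\le\Lambda$. The other conditions hold because
$$2hs\delta\le4h\Lambda\le e^{-3},\qquad hs^2\le2h\Lambda T\le T.$$
Then $\beta\le8/h\le C\Lambda$, and (12) gives the claim.

*Proof for $n\le T$.* If $n=T$, the vector $\nu=(1,-1,0,\dots,0)$ satisfies (11) for every $\tau$, with $\beta=\tau^2$. Letting $\tau$ decrease quickly enough contradicts (12) for any proposed width factor. The claim follows because $\sigma^2\le V^2/\theta$.

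If $n<T$, use the instance of Step 1 with $\tau=1$, $W_1=1/(1-\theta)$, and no higher levels. By the argument of Step 2, every run returns zero almost surely, so the interval is independent of $\mu$. Choose $W_0$ so large that $\lambda=o(\sqrt{W_0})$. An interval of length $O(\lambda)$ then has coverage tending to zero. ∎

*Proof of Theorem 3.* If $NT/n$ or $\Lambda$ is bounded along a subsequence, Theorem 2 excludes tightness along it. Conversely, suppose both tend to infinity. Then eventually $n>T$. Whenever $n<2T$, Assumption 3 gives $T/r=\kappa/\Lambda\le C\log\min(N,m)$, so (4) holds for large $m$. Theorem 1 applies. ∎

### A.6. Proof of Theorem 4

In this proof, constants may depend on $C_0$ and $t$.

(i) Each station's contribution to $Y$ depends only on streams within distance $T$. Thus (3) holds with $\Delta=C_0T^{C_0}$. By (1), $\sigma^2\ge\sigma_I^2/T\ge1/(C_0mT)$. Since $T=O(\log m)$, Assumption 1 holds for large $m$. Assumption 2 holds with $\theta=C_0^{-2}$.

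By (1), $V^2$ has order $1/(mn)$. Also, $|\psi-\psi_\infty|\le C_0m^{-2}=o(V)$. Propositions 2 and 3 complete the proof.

(ii) Take isolated stations that start idle. Station $i$ has Bernoulli$(p_i)$ arrivals, where $p_i\in[1/4,1/2]$. An idle station becomes busy on an arrival. A busy station ignores arrivals and becomes idle with probability $1/2$. Let $Z_j$ be the fraction of busy stations.

A station is busy in period $j$ with probability
$$g(p)\big(1-(1/2-p)^j\big),\qquad g(p)=\frac p{p+1/2}.$$
The derivative of this probability in $p$ converges uniformly to $g'(p)\ge1/2$, so $\sigma_I^2\ge c/m$. Autocovariances at lag $j$ are at most $4^{-j}$, so $\sigma^2\le C/(mT)$. These networks are therefore regular, and $\psi_\infty=m^{-1}\sum_ig(p_i)$.

For $a=0,\dots,n+1$, put mass $2^{-n}\binom{n+1}a$ at the point $\frac14+\frac a{4(n+1)}$. The even and odd values of $a$ give two probability distributions with the same first $n$ moments. On $[1/4,1/2]$ we have $|g^{(n+1)}|\ge(n+1)!/2$. By the mean value formula for finite differences, the two means of $g$ differ by at least
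$$\frac{(n+1)!}{2^{n+1}\,(4(n+1))^{n+1}}\ge(8e)^{-(n+1)}\ge c\,m^{-0.44}.$$

Draw the $p_i$ independently from either distribution. The data have the same law in both cases. In each case, $\psi_\infty$ is within $O_p(m^{-1/2})$ of the corresponding mean of $g$. A CI with uniform asymptotic coverage at least $1-\alpha$ must therefore have length at least $c\,m^{-0.44}/2$ with probability at least $1-2\alpha-o(1)$. ∎

## References

Barton RR, Schruben LW (1993) Uniform and bootstrap resampling of input distributions. *Proc. Winter Simulation Conf.*, 503–508.

Burkholder DL (1973) Distribution function inequalities for martingales. *Ann. Probab.* 1:19–42.

Chatterjee S (2008) A new method of normal approximation. *Ann. Probab.* 36:1584–1610.

Efron B, Stein C (1981) The jackknife estimate of variance. *Ann. Statist.* 9:586–596.

Good IJ, Toulmin GH (1956) The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43:45–63.

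He S, Lam H, Yan Y (2026) Studentized cheap bootstrap: Achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.

Hoeffding W (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19:293–325.

Lam H (2022) A cheap bootstrap method for fast inference. arXiv:2202.00090.

Lam H, Qian H (2017) Optimization-based quantification of simulation input uncertainty via empirical likelihood. arXiv:1707.05917.

Lam H, Qian H (2022) Subsampling to enhance efficiency in input uncertainty quantification. *Oper. Res.* 70:1891–1913.

Lee AJ (1990) *U-Statistics: Theory and Practice* (Marcel Dekker, New York).

McLeish DL (1974) Dependent central limit theorems and invariance principles. *Ann. Probab.* 2:620–628.

Neyman J, Scott EL (1948) Consistent estimates based on partially consistent observations. *Econometrica* 16:1–32.

Nisan N, Szegedy M (1994) On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4:301–313.

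Shao M, Xia D, Zhang Y (2023) U-statistic reduction: Higher-order accurate risk control and statistical-computational trade-off, with application to network method-of-moments. arXiv:2306.03793.

Song E, Lam H, Barton RR (2024) A shrinkage approach to improve direct bootstrap resampling under input uncertainty. *INFORMS J. Comput.* doi:10.1287/ijoc.2022.0044.

Špalek R (2008) A dual polynomial for OR. arXiv:0803.4516.

Wang Q, Lindsay BG (2014) Variance estimation of a general U-statistic with application to cross-validation. *Statist. Sinica* 24:1117–1141.

Wang Q, Lindsay BG (2017) Pseudo-kernel method in U-statistic variance estimation with large kernel size. *Statist. Sinica* 27:1155–1174.

Wu Y, Yang P (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47:857–883.

Xu T, Zhu R, Shao X (2024) On variance estimation of random forests with infinite-order U-statistics. *Electron. J. Statist.* 18:2135–2207.
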